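# Protecting the Undeleted in Linear Classification: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Kohen, Nissim, and Stemmer constructed a task for which deletion requests expose almost all of the *undeleted* data. They also proposed a security definition, undeleted-safety, and a recipe for achieving it. We ask which standard learning tasks admit the recipe and which admit an attack. For linear classification with a convex loss, the boundary is the radius of convergence of the loss. If the norm bound on the model is below this radius, an undeleted-safe algorithm supports any number of deletions with excess loss $O(\sqrt d)$, the rate of private learning without deletions. If the norm bound is above this radius, then for some $c>0$ every algorithm with excess loss $d^{1/2+c}$ lets an attacker reconstruct almost all of the records it does not control. For logistic regression the threshold is exactly $\pi$. We also show that, against support vector machines of large norm, $\tilde O(\sqrt n)$ deletions suffice to reconstruct $n$ records, at an accuracy that is privately achievable without deletions. This number is optimal up to logarithmic factors.

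## 1 Introduction

Data protection laws allow individuals to withdraw their records from a trained model. *Machine unlearning* [CY15] studies how a curator should respond, and the usual goal is to imitate retraining on the remaining data. Cohen, Kohen, Nissim, and Stemmer [CKNS26] showed that this goal can harm the users who stay. They gave a task that is solvable with differential privacy (DP), but for which accurate answers after $\omega(1)$ deletions reveal almost the whole dataset.

In response, they defined an algorithm to be *$k$-undeleted-safe* if its responses to $k$ deletions can be simulated from its initial release and the deleted points. Their recipe for such algorithms is to publish sufficient statistics once, with DP, and to subtract deleted points from them.

The task in their attack was designed for the purpose: special records select which counting queries must be answered. Their recipe, in turn, needs statistics that tolerate noise. Neither result tells us whether logistic regression, say, can be unlearned safely.

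**The setting.** A *record* is a vector $z\in\mathbb R^d$ with $\|z\|\le1$, thought of as a feature vector multiplied by its label. A *loss* is a convex function $\varphi:\mathbb R\to\mathbb R$ with
$$\varphi(t)=\varphi(0)+\varphi'(0)\,t+O(t^2)\quad\text{as }t\to0,\qquad \varphi'(0)<0. \tag{1}$$
A *model* is a vector $\theta$ with $\|\theta\|\le R$. For a multiset $T$ of records, let $L_T(\theta)=\sum_{z\in T}\varphi(\langle\theta,z\rangle)$. A model $\theta$ is *$\alpha$-accurate* for $T$ if
$$L_T(\theta)\le\min_{\|\theta'\|\le R}L_T(\theta')+\alpha .$$

A curator releases a model initially and after every deletion. As in [CKNS26, Definition B.1], it is *$(\alpha,\beta)$-accurate* if for every dataset and every adaptive deletion strategy, with probability at least $1-\beta$, each release is $\alpha$-accurate for the data remaining at that time. DP is with respect to replacing one record.

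Without deletions, this task is well understood. If $\varphi$ is $G$-Lipschitz on $[-R,R]$, there is an $(\varepsilon,\delta)$-DP algorithm [BST14] that with probability $1-\beta$ achieves accuracy
$$O\!\left(\frac{GR\sqrt d}{\varepsilon}\cdot\operatorname{polylog}\frac{|T|}{\beta\delta}\right). \tag{2}$$
We ask when this rate survives deletions.

### 1.1 Our contributions

**A sharp threshold.** Let $\rho(\varphi)$ be the supremum of all $r\geq 0$ such that $\varphi$ agrees on $(-r,r)$ with a convergent power series centered at $0$.

| Loss | $\varphi(t)$ | $\rho(\varphi)$ |
|---|---|---|
| hinge | $(1-t)_+$ | $1$ |
| logistic | $\ln(1+e^{-t})$ | $\pi$ |
| square | $(1-t)^2$ | $\infty$ |
| exponential | $e^{-t}$ | $\infty$ |

As in [CKNS26], each attacked record carries one unknown bit. A *family* $\{D_w\}_{w\in\{\pm1\}^n}$ consists of $n$-record datasets in which $w_j$ selects the $j$th record from two known candidates.

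**Theorem 1.1.** Fix a loss $\varphi$ and a norm bound $R>0$.

1. Suppose $R<\rho(\varphi)$. For every $d$ and all $\varepsilon,\delta,\beta\in(0,1)$ there is a curator that is $k$-undeleted-safe for every $k$, has an $(\varepsilon,\delta)$-DP initial release, and is $(\alpha,\beta)$-accurate for
$$\alpha=O_{\varphi,R}\!\left(\tfrac1\varepsilon\sqrt{(d+\log(1/\beta))\log(2/\delta)}\right).$$

2. Suppose $R>\rho(\varphi)$. For every $\eta\in(0,1]$ there is $c>0$ such that the following holds for infinitely many $d$. There are a family $\{D_w\}$ with $d/2\le n\le d^2$, a multiset $B$ of at most $n^{1+\eta}$ records, and an attacker that deletes only points of $B$. For every $w$, if the curator starts from $D_w\cup B$ and all its releases are $d^{1/2+c}$-accurate, then the attacker recovers all but $n/d^{c}$ records of $D_w$.

For the logistic loss, Item 2 holds for all sufficiently large $d$.

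By (2), the accuracy in Item 2 is achievable without deletions with $\varepsilon=d^{-c/2}$ and negligible $\delta$. Item 2 uses nothing about the curator except its accuracy. It therefore applies to perfect retraining, even when each retraining uses that private algorithm. It also rules out undeleted-safety with a DP initial release at this accuracy, since the simulator would turn that release into a reconstruction.

The rate $\sqrt d$ in Item 1 cannot be improved. For $D_w=\{w_ie_i\}_{i\le d}$, Equation (1) gives $L_{D_w}(\theta)=d\varphi(0)+\varphi'(0)\langle w,\theta\rangle\pm O(1)$, so a single $o(\sqrt d)$-accurate model reveals almost all of $w$. Thus, for $R\ne\rho(\varphi)$, either the recipe attains the optimal rate, or no algorithm that resists reconstruction attains it. We do not settle the case $R=\rho(\varphi)$.

**An optimal attack on support vector machines.** The attacker above controls more points than it recovers. When $R$ may grow with $d$, far fewer points suffice.

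**Theorem 1.2 (informal).** For the hinge loss and infinitely many $n$, there are $d$, $R$, and $\alpha\ge R\sqrt d$ such that:

1. Without deletions, accuracy $\alpha/2$ is achievable with $(o(1),n^{-\omega(1)})$-DP on all datasets of size $O(n)$.
2. Against any $\alpha$-accurate curator, a non-adaptive attacker controlling $\tilde O(\sqrt n)$ points reconstructs a $1-o(1)$ fraction of a random dataset of size $(1+o(1))n$.

Conversely, whenever $\alpha\ge R\sqrt d$ and Item 1 holds, any such attacker, adaptive or not, needs $\Omega(\sqrt{n/\log n})$ deletions.

So the amplification found in [CKNS26] occurs for a standard learning task, and there it is quadratic up to logarithmic factors. The formal statements are Theorems B.1 and 3.1. The losses in both attacks are standard, but the families of datasets are constructed by us.

### 1.2 A survey of prior work

**Attacks.** The closest work is [CKNS26], which builds on [DY08, JRSS23]. Its follow-ups [KKMNS26, CDK+26] combine continual DP with retroactivity and prove lower bounds for counting problems. Our attacks do not assume retroactivity. Bertran et al. [BTK+24] attack unlearning in simple models, but recover the *deleted* record. Tramèr et al. [TSS+22] show empirically that planted points increase leakage about other records.

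We borrow two ideas. Kasiviswanathan, Rudelson, and Smith [KRS13] derive linear reconstruction attacks [DN03] from the optimality conditions of estimators fitted to many subsets of attributes. Here there is a single estimator, and the attacker must produce the different equations through deletions. Nikolov, Talwar, and Zhang [NTZ13] use restricted invertibility to find a hard subset of the data universe, as we do in Appendix A.

**Polynomial statistics.** Replacing a loss by a polynomial in order to obtain sufficient statistics is a known technique [ZZX+12, ZMW17], as is adding Gaussian noise in a kernel space [HRW13]. Least squares has a continually private algorithm with rate $\tilde O(\sqrt d)$ [KNJ17]. Item 1 of Theorem 1.1 combines these ideas with the recipe. Our main contribution is the matching Item 2.

Dagan and Feldman [DF20] use moment matching on the hypercube to prove lower bounds for certain convex linear models under non-interactive *local* privacy. These do not apply to a curator that keeps the data. Our Lemma A.1 is in the spirit of the theorem that only analytic functions operate on Fourier transforms [HKKR59]. We need both an exponential rate and the exact radius, and we prove it directly.

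## 2 Attacks

In this section we prove Item 2 of Theorem 1.1 and outline the attack of Theorem 1.2. Both attacks end with the usual decoding step.

**Observation 2.1.** Let $A$ be a linear map with $\|Ay\|^2\ge\lambda\|y\|^2$ for all $y$. Let $w\in\{\pm1\}^n$ and $\|\hat g-Aw\|^2\le E$. Then the signs of $\hat w=\arg\min_y\|\hat g-Ay\|$ differ from $w$ in at most $E/\lambda$ places.

Indeed, $A(\hat w-w)$ is an orthogonal projection of $\hat g-Aw$, and each wrong sign contributes at least $1$ to $\|\hat w-w\|^2$.

### 2.1 Reconstruction above the threshold

We split the model as $\theta=(p,v)\in\mathbb R^h\times\mathbb R^m$, with $h=\Theta(\log d)$. The attacker uses deletions to steer $p$ through the vertices of a hypercube. At each vertex it measures the gradient in $v$ of the loss of $D_w$, which is a linear function of $w$. The next lemma, proved in Appendix A, shows that above the threshold these measurements tolerate a large amount of noise.

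Let $\psi$ be the right derivative of $\varphi$, and let $G$ be an integer bounding $|\psi|$ on $[-R-1,R+1]$.

**Lemma 2.2.** Let $R>\rho(\varphi)$. There are $r\in(\rho(\varphi),R)$ and $c_0\in(0,1]$ such that the following holds for infinitely many $h$. Let $H=2^h$, and let $M_{x,s}=\psi(r\langle x,s\rangle/h)$ for $x,s\in\{\pm1\}^h$.

(a) There is a nonempty $S\subseteq\{\pm1\}^h$ such that, for uniform $x$ and all $y\in\mathbb R^S$,
$$\mathbb E_x\Big(\sum_{s\in S}M_{x,s}y_s\Big)^2\ge\frac{H^{2c_0}}{|S|}\|y\|^2 .$$

(b) $\psi(t+H^{-3})-\psi(t-H^{-3})\le1/H$ for every $t=ri/h$ with $i\in\{-h,\dots,h\}$.

**Parameters.** Take a large $h$ from the lemma and any integer $d$ with $2H^{20/\eta}\le d\le2(4H)^{20/\eta}$. Set
$$m=d-h,\qquad c=c_0\eta/40,\qquad \alpha=d^{1/2+c}.$$
Then $m\ge H^{20/\eta}$, $d^c=\Theta(H^{c_0/2})$, and $\sqrt m\le\alpha=O(H\sqrt m)$. Hidden constants in this subsection depend only on $\varphi,R,\eta$. The argument tolerates a constant factor in $\alpha$, so we rescale $\varphi$ to have $\varphi'(0)=-1$.

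**The dataset.** Fix $R_1\in(r,R)$ and let $\gamma=\sqrt{1-r^2/R_1^2}$. The dataset $D_w$ consists of the $n=|S|m$ unit vectors
$$z_{s,i}=\Big(\frac r{R_1}\cdot\frac s{\sqrt h},\ \gamma w_{s,i}e_i\Big),\qquad s\in S,\ i\in[m].$$
Note that $d/2\le n\le d^2$. For $x\in\{\pm1\}^h$, define $p_x\in\mathbb R^h$ and $g_x\in\mathbb R^m$ by
$$p_x=\frac{R_1x}{\sqrt h},\qquad (g_x)_i=\gamma\sum_{s\in S}M_{x,s}w_{s,i}.$$
The attacker aims to estimate every $g_x$. These vectors lie in the box $Q=[-GH,GH]^m$.

**Steering the model by deletions.** Enumerate $\{\pm1\}^h$ as $x_1,\dots,x_H$.

**Lemma 2.3.** There are multisets $P\supseteq P_{x_1}\supseteq\dots\supseteq P_{x_H}$ of records in $\mathbb R^h$, with $|P|=O(h^2H^{11})$, such that for all $x$ and all $\|p\|\le R$,
$$L_{P_x}(p)-L_{P_x}(p_x)\ge\Omega(1/h)\,\|p-p_x\|^2-O(hH^{-7}).$$

*Proof.* We first find $t^*$ with $0<|t^*|<r$, a slope $\psi^*$, and $c^*>0$ such that
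$$\varphi(t)\ge\varphi(t^*)+\psi^*(t-t^*)+c^*(t-t^*)^2\qquad\text{for all }|t|\le R. \tag{3}$$
Since $\rho(\varphi)<r$, the loss is not affine on $[-r,r]$. It is differentiable at $0$, so it is not affine on one of $[-r,0]$ and $[0,r]$. Call this interval $[t_1,t_2]$, and let $\ell$ be the chord of $\varphi$ over it.

For small $c^*>0$, the function $\varphi(t)-\ell(t)-c^*(t-t_1)(t-t_2)$ vanishes at both endpoints and is negative somewhere between them. Its minimizer $t^*$ on $[t_1,t_2]$ is therefore interior, which gives (3) on this interval. By convexity, the gap between $\varphi$ and its supporting line does not decrease beyond the endpoints. Hence (3) holds on $[-R,R]$ with a smaller $c^*$.

For each $x$, take an orthonormal basis $o_1=x/\sqrt h,\ o_2,\dots,o_h$, and put in $P$ the *anchors*
$$a_{x,1}=\frac{t^*}{R_1}o_1,\qquad a_{x,l}=a_{x,1}+\gamma o_l\quad(2\le l\le h).$$
They have norm at most $1$ and satisfy $\langle p_x,a_{x,l}\rangle=t^*$. Each $o_l$ is a combination of $a_{x,1}$ and $a_{x,l}$ with bounded coefficients, so $\|y\|^2\le O(h)\sum_l\langle y,a_{x,l}\rangle^2$ for all $y$.

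Anchors are never deleted. Apply (3) to the anchors of $x$, and convexity to all other anchors. Their total loss at $p$, minus their total loss at $p_x$, is then at least
$$\langle\xi_x,p-p_x\rangle+\Omega(1/h)\,\|p-p_x\|^2$$
for a vector $\xi_x$ with $\|\xi_x\|\le GhH$.

It remains to cancel the linear term. Let $\kappa=H^{-9}$, and add to $P$ a pile of $J$ copies of each of the points $\pm\kappa e_l$, $l\in[h]$. In $P_x$, we make the number of copies of $\kappa e_l$ minus the number of copies of $-\kappa e_l$ equal to $\lfloor(\xi_x)_l/\kappa\rfloor$. This difference can be moved in either direction by deleting from the appropriate pile. Each $x$ uses $O(hH/\kappa)$ points per pile, so $J=O(hH^{11})$ suffices.

By (1), the loss of the piles in $P_x$ is a constant minus $\langle\xi_x,p\rangle$, up to an error of $O(\kappa\sqrt h+J\kappa^2)=O(hH^{-7})$. ∎

**Measuring a gradient.** The multiset $B$ consists of $mH^8$ copies of $P$, padded with zeros, and $2GH^4$ copies of each point $(0,\pm e_i)$, $i\in[m]$. For large $h$,
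$$|B|=O(mh^2H^{19})\le mH^{20}\le n^{1+\eta}.$$
For an integer vector $\tau\in Q$, the attacker performs a *probe* $(x,\tau)$ as follows.

1. Reduce every copy of $P$ to $P_x$.
2. For every $i$, delete points so that the number of copies of $(0,e_i)$ minus the number of copies of $(0,-e_i)$ equals $\tau_i$.
3. Read the current release $(p,v)$, and return $u=-v/\sqrt{R^2-\|p\|^2}$.

The attacker will make $H^2$ probes for each of $x_1,\dots,x_H$, in this order. Step 2 uses at most $2GH$ points per coordinate, so the supply suffices.

**Lemma 2.4.** If the release is $\alpha$-accurate, then $\|u\|\le1$ and $\langle g_x-\tau,u\rangle\ge\|g_x-\tau\|-O(\alpha)$.

*Proof.* By (1), the loss of the points $(0,\pm e_i)$ at a model $(p',v')$ is a constant minus $\langle\tau,v'\rangle$, up to $O(H^4)$. This loss and the loss of $D_w$ each vary by $O(Hm)$ over all models. Comparing the release with $(p_x,0)$ and using Lemma 2.3, we get
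$$mH^8\left(\Omega(1/h)\,\|p-p_x\|^2-O(hH^{-7})\right)\le O(Hm).$$
Hence $\|p-p_x\|=O(hH^{-7/2})\le H^{-3}/2$. In particular, $b=\sqrt{R^2-\|p\|^2}=\Omega(1)$.

Now fix $p$ and consider any $v'$ with $\|v'\|\le b$. The inner product of $(p,v')$ with $z_{s,i}$ is $t_s+y$, where $y=\gamma w_{s,i}v'_i$ and $t_s$ is within $H^{-3}/2$ of $r\langle x,s\rangle/h$. We have
$$|\varphi(t_s+y)-\varphi(t_s)-M_{x,s}\,y|\le|y|/H+4GH^3y^2 .$$
For $|y|\le H^{-3}/2$ this follows from Lemma 2.2(b) and the monotonicity of $\psi$. For larger $|y|$ it holds because the left side is at most $2G|y|$.

Summed over $s$ and $i$, these errors are at most $\|v'\|_1+4GH^4\|v'\|^2=O(\sqrt m)$. The total loss at $(p,v')$ is therefore
$$\text{const}+\langle g_x-\tau,v'\rangle\pm O(\sqrt m).$$
Comparing $v$ with the minimizer of this linear function gives $\langle g_x-\tau,v\rangle\le-b\|g_x-\tau\|+O(\alpha)$. Dividing by $-b$ proves the lemma. ∎

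A probe thus points approximately from $\tau$ towards $g_x$, and the attacker can locate $g_x$ by subgradient descent. Let $\mu_1=0$. For $j=1,\dots,H^2$, round $\mu_j$ to the nearest integer vector $\tau_j$, obtain $u_j$ from the probe $(x,\tau_j)$, and let $\mu_{j+1}$ be the projection of $\mu_j+\sqrt m\,u_j$ onto $Q$.

Since $\|\tau_j-\mu_j\|\le\sqrt m\le\alpha$ and $g_x\in Q$, Lemma 2.4 gives
$$\|g_x-\mu_{j+1}\|^2\le\|g_x-\mu_j\|^2-2\sqrt m\,\big(\|g_x-\mu_j\|-O(\alpha)\big)+m .$$
Sum over $j$ and use $\|g_x\|^2\le G^2H^2m$. The average of $\|g_x-\mu_j\|$ is then $O(\alpha)$, so the average $\hat g_x$ of the $\mu_j$ satisfies $\|\hat g_x-g_x\|=O(\alpha)$.

**Decoding.** Apply Observation 2.1 to the linear map $w\mapsto H^{-1/2}(g_x)_x$. We have $E=O(\alpha^2)$, and Lemma 2.2(a), used for each $i$, gives $\lambda=\gamma^2H^{2c_0}/|S|$. The number of wrong records is
$$O\!\left(\frac{|S|\alpha^2}{H^{2c_0}}\right)=O\!\left(\frac{n\,d^{2c}}{d^{4c}}\right)\le\frac n{d^c}.$$
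This proves Item 2 of Theorem 1.1. The claim about the logistic loss follows from Remark A.2.

### 2.2 Reducing the number of deletions

For the hinge loss, a record starts or stops contributing to the gradient when its margin $\langle\theta,z\rangle$ crosses $1$. If all margins are close to $1$, tiny changes in them select entirely different counting queries. At the same time, one planted point can change the objective by about $R$.

We take $R$ slightly below $\sqrt d$, and divide the records into $q^2$ types indexed by the plane $\mathbb F_q^2$. For each line in turn, the attacker pushes the margins of the types on that line slightly below $1$, and all other margins slightly above $1$. The release then points in the direction of the sum of the secret bits along the line. The whole attack takes $\operatorname{poly}(q)\sqrt n$ deletions, and a polylogarithmic $q$ suffices. The full proof is in Appendix B.

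## 3 Algorithms

### 3.1 The recipe below the threshold

*Proof of Item 1 of Theorem 1.1.* Write $\varphi(t)=\sum_ja_jt^j$ on $[-R,R]$, and let $b_j=|a_j|R^j$. Since $R<\rho(\varphi)$, the $b_j$ decay geometrically, and $V=\sum_{j\ge1}j^2b_j$ is finite. Choose $J$ with $|T|\sum_{j>J}b_j\le1$, where $T$ is the initial dataset. Define
$$\Phi(z)=\big(\sqrt{b_j}\,z^{\otimes j}\big)_{j=1}^J,\qquad \Phi^*(\theta)=\big(\operatorname{sgn}(a_j)\sqrt{b_j}\,(\theta/R)^{\otimes j}\big)_{j=1}^J .$$
Then $\langle\Phi^*(\theta),\Phi(z)\rangle=\sum_{j=1}^Ja_j\langle\theta,z\rangle^j$, and both vectors have norm at most $\sqrt V$. The curator acts as follows.

1. Publish $Z=\sum_{z\in T}\Phi(z)+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I)$ and $\sigma=4\sqrt{V\ln(2/\delta)}/\varepsilon$.
2. When the multiset deleted so far is $Y$ (initially empty), release a model minimizing $\langle\Phi^*(\theta),Z-\sum_{y\in Y}\Phi(y)\rangle$. Break ties by a fixed rule.

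The initial release is $(\varepsilon,\delta)$-DP by the Gaussian mechanism [DR14]. Every later release is a function of $Z$ and the deleted points. The curator is thus stateless in the sense of [CKNS26, Section 4], and satisfies their strongest definition (Definition 3.4) for every $k$.

For accuracy, let $X_\theta=\langle\Phi^*(\theta),\xi\rangle$. For every $Y$, the minimized function is within $1$ of $L_{T\setminus Y}(\theta)-|T\setminus Y|\,\varphi(0)+X_\theta$. So all possible releases are simultaneously $(2+\sup X-\inf X)$-accurate.

On the unit ball, $\|u^{\otimes j}-u'^{\otimes j}\|\le j\|u-u'\|$. Hence $\mathbb E(X_\theta-X_{\theta'})^2\le\sigma^2V\|\theta-\theta'\|^2/R^2$. The Sudakov–Fernique comparison with a linear Gaussian process gives $\mathbb E\sup X\le\sigma\sqrt{Vd}$. Each $X_\theta$ has variance at most $\sigma^2V$, so by Gaussian concentration,
$$\sup X\le\sigma\sqrt V\left(\sqrt d+\sqrt{2\ln(2/\beta)}\right)$$
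with probability at least $1-\beta/2$. The same holds for $-X$, which completes the proof. ∎

The statistic has dimension $d^{O(\log|T|)}$. As in [CKNS26], running time is not our concern.

### 3.2 Resisting few deletions

**Theorem 3.1.** There is an absolute constant $c>0$ such that the following holds for large $n$. Let $\varphi$ be a $1$-Lipschitz loss, let $\alpha\ge R\sqrt d$, and let $k\le c\sqrt{n/\log n}$. Consider the datasets consisting of a member $D_w$ of a family together with at most $2n$ fixed records. Suppose that some $(0.01,0.01)$-DP algorithm is $\alpha/2$-accurate on each of them with probability $0.99$.

Then there is a curator that is $(\alpha,0.01)$-accurate on these datasets for $k$ deletions, and against which no attacker controlling the fixed records recovers $90\%$ of a uniformly random $w$ with probability $2/3$.

*Proof.* One deletion changes the difference between the losses of two models by at most $2R$. An $\alpha/2$-accurate model therefore remains $\alpha$-accurate for $\Delta=\alpha/(4R)$ deletions.

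If $k\le\Delta$, the curator runs the DP algorithm once and never changes the model. Each bit is guessed correctly with probability at most $0.51$. By Markov's inequality, the attacker succeeds with probability at most $0.51/0.9<2/3$.

If $k>\Delta$, fix an $\alpha/(6n)$-net of the models, of size at most $(1+12n)^d$. The curator selects the best model in the net initially, and again after every $\lfloor\Delta\rfloor+1$ deletions. Each selected model is $\alpha/2$-accurate when selected, and there are at most $2k/\Delta$ selections. Since $d\le16\Delta^2$, the logarithm of the number of possible output sequences is
$$O(kd\log n/\Delta)=O(k\Delta\log n)=O(k^2\log n).$$
For fixed coins, the attacker's guess is determined by the output sequence. Each guess is within distance $n/10$ of at most $2^{0.47n}$ vectors. The success probability is thus at most $2^{O(c^2n)-0.53n}$, which is below $2/3$ for small $c$. ∎

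## References

[BST14] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS 2014.

[BTK+24] M. Bertran, S. Tang, M. Kearns, J. Morgenstern, A. Roth, Z. S. Wu. Reconstruction attacks on machine unlearning: Simple models are vulnerable. NeurIPS 2024.

[CDK+26] E. Cohen, T. Dick, H. Kaplan, R. Kohen, A. Kulesza, K. Nissim, U. Stemmer. Continual differential privacy versus retroactivity. arXiv:2611.39725.

[CKNS26] A. Cohen, R. Kohen, K. Nissim, U. Stemmer. Protecting the undeleted in machine unlearning. FORC 2026. arXiv:2602.16697.

[CY15] Y. Cao, J. Yang. Towards making systems forget with machine unlearning. IEEE S&P 2015.

[DF20] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC 2020.

[DN03] I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS 2003.

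[DR14] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci., 2014.

[DY08] C. Dwork, S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. CRYPTO 2008.

[HKKR59] H. Helson, J.-P. Kahane, Y. Katznelson, W. Rudin. The functions which operate on Fourier transforms. Acta Math., 1959.

[HRW13] R. Hall, A. Rinaldo, L. Wasserman. Differential privacy for functions and functional data. JMLR, 2013.

[JRSS23] P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML 2023.

[KKMNS26] H. Kaplan, R. Kohen, Y. Mansour, K. Nissim, U. Stemmer. Machine unlearning as private retroactive algorithms. arXiv:2609.05329.

[KNJ17] S. P. Kasiviswanathan, K. Nissim, H. Jin. Private incremental regression. PODS 2017.

[KRS13] S. P. Kasiviswanathan, M. Rudelson, A. Smith. The power of linear reconstruction attacks. SODA 2013.

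[NTZ13] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: The sparse and approximate cases. STOC 2013.

[SS12] D. Spielman, N. Srivastava. An elementary proof of the restricted invertibility theorem. Israel J. Math., 2012.

[TSS+22] F. Tramèr et al. Truth serum: Poisoning machine learning models to reveal their secrets. CCS 2022.

[ZMW17] K. Zheng, W. Mou, L. Wang. Collect at once, use effectively: Making non-interactive locally private learning possible. ICML 2017.

[ZZX+12] J. Zhang, Z. Zhang, X. Xiao, Y. Yang, M. Winslett. Functional mechanism: Regression analysis under differential privacy. PVLDB, 2012.

## A Hard queries from the radius of convergence

In this appendix we prove Lemma 2.2. For $r\in(0,R)$, consider the function $f(x)=\psi\big(\frac rh\sum_lx_l\big)$ on $\{\pm1\}^h$. It is symmetric, so its Fourier coefficient at the character $\chi_A$ depends only on $j=|A|$. Denote this coefficient by $\hat f_j$, and let
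$$\Lambda_h=\max_j\binom hj|\hat f_j|.$$

**Lemma A.1.** If $\Lambda_h\le e^{o(h)}$ as $h\to\infty$, then $\rho(\varphi)\ge r$.

*Proof.* Fix $\lambda\in(0,1)$, and let $h\ge4$ range over powers of two. We construct polynomials that approximate $\psi(r\zeta)$ on the grid $\Gamma_h=\frac4h\mathbb Z\cap[-\lambda,\lambda]$, and show that they converge in the complex disc $|\zeta|<\lambda$.

*Expansion.* For $\sigma\in\mathbb C$, let $k_j(\sigma)$ be the coefficient of $y^j$ in
$$F_\sigma(y)=(1-y^2)^{h/2}\exp(\sigma\operatorname{artanh}y).$$
This is a polynomial in $\sigma$ (a Krawtchouk polynomial). If $\sigma=\sum_lx_l$, then $F_\sigma(y)=\prod_l(1+x_ly)$, so $k_j(\sigma)=\sum_{|A|=j}\chi_A(x)$. If moreover $4$ divides $\sigma$, then $\prod_lx_l=1$, so $k_{h-j}(\sigma)=k_j(\sigma)$. Writing $j^*=\min(j,h-j)$, we obtain
$$\psi(r\zeta)=\sum_{j=0}^h\hat f_j\,k_{j^*}(h\zeta)\qquad\text{for }\zeta\in\Gamma_h. \tag{4}$$

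*Truncation.* We have $k_0=1$. For $1\le j\le h/2$, let $y_j=j/(h-j)$. The largest term in the binomial expansion of $(1+y_j)^h$ is $\binom hjy_j^j$. Cauchy's estimate therefore gives
$$\frac{|k_j(\sigma)|}{\binom hj}\le(h+1)\,\frac{\max_{|y|=y_j}|F_\sigma(y)|}{(1+y_j)^h}, \tag{5}$$
provided that $y_j<1$ or $F_\sigma$ is a polynomial.

Since $\lambda<1$, we can choose $\kappa\in(0,1/4)$ such that $(1+y^2)^{1/2}e^{\lambda\operatorname{artanh}y}\le1+y$ for $0\le y\le2\kappa$. We apply (5) with $\sigma=h\zeta$ in two cases.

- If $j\le\kappa h$, then $y_j\le2\kappa$. So (5) is at most $h+1$ for every complex $|\zeta|\le\lambda$.
- If $j>\kappa h$ and $\zeta\in\Gamma_h$, then $y_j\in(\kappa,1]$ and $F_\sigma(y)=(1-y^2)^{(h-|\sigma|)/2}(1\pm y)^{|\sigma|}$. So (5) is at most
$$(h+1)\left(\frac{1+\kappa^2}{(1+\kappa)^2}\right)^{(1-\lambda)h/2}=(h+1)e^{-c_1h}$$
for a constant $c_1>0$.

Let $q_h(\zeta)$ be the sum of the terms of (4) with $j^*\le\kappa h$. By the hypothesis on $\Lambda_h$,
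$$|q_h(\zeta)|\le e^{o(h)}\ \text{ for }|\zeta|\le\lambda,\qquad |q_h(\zeta)-\psi(r\zeta)|\le e^{-c_1h+o(h)}\ \text{ for }\zeta\in\Gamma_h. \tag{6}$$

*Convergence.* Let $\Delta_h=q_{2h}-q_h$. It is bounded by $e^{o(h)}$ on the disc. Since $\Gamma_h\subseteq\Gamma_{2h}$, it is bounded by $e^{-c_1h+o(h)}$ on $\Gamma_h$.

Fix $\nu\in(0,\lambda/8)$ with $\nu\ln(e/\nu)\le c_1/2$, and let $l=\lfloor\nu h\rfloor$. Let $I_h$ be the polynomial of degree at most $l$ that agrees with $\Delta_h$ at the nodes $\zeta_i=4i/h$, $0\le i\le l$. These nodes lie in $[0,\lambda/2]$. By Lagrange's formula, on the disc
$$|I_h|\le e^{-c_1h+o(h)}\sum_{i=0}^l\frac{2^l(h/4)^l}{i!\,(l-i)!}=e^{-c_1h+o(h)}\,\frac{h^l}{l!}\le e^{-c_1h/2+o(h)} .$$

The function $\Delta_h-I_h$ vanishes at the nodes. Divide it by the $l+1$ Blaschke factors $\lambda(\zeta-\zeta_i)/(\lambda^2-\zeta_i\zeta)$. Each has modulus $1$ on $|\zeta|=\lambda$, so by the maximum principle the quotient is bounded by $e^{o(h)}$ on the disc. On any smaller disc $|\zeta|\le\lambda'$, each factor is bounded by a constant below $1$ that depends only on $\lambda$ and $\lambda'$. Hence $|\Delta_h|\le e^{-\Omega(h)}$ there.

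It follows that $q_h$ converges locally uniformly to a holomorphic function $q$ on $|\zeta|<\lambda$. By (6), $q(\zeta)=\psi(r\zeta)$ at every dyadic rational in $(-\lambda,\lambda)$. As $\psi$ is monotone and $q$ is continuous, equality holds on the whole interval. Integrating gives $\rho(\varphi)\ge\lambda r$, and we let $\lambda\to1$. ∎

*Proof of Lemma 2.2.* We first choose $r$ so that (b) holds. We have
$$\int_{-R}^R\big(\psi(t+H^{-3})-\psi(t-H^{-3})\big)\,dt\le4GH^{-3},$$
so the points $t\in[-R,R]$ violating the inequality in (b) have measure at most $4GH^{-2}$. The values $r\in(0,R)$ for which some $ri/h$ with $0<|i|\le h$ is such a point thus have measure at most $8Gh^2H^{-2}$. This is summable in $h$. By the Borel–Cantelli lemma, almost every $r$ satisfies (b) for all large $h$ and all $i\ne0$. Fix such an $r\in(\rho(\varphi),R)$. The case $i=0$ holds for large $h$, because (1) and convexity give $\psi(t)=\varphi'(0)+O(|t|)$.

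By Lemma A.1, there is $c_0\in(0,1]$ with $\Lambda_h\ge6H^{c_0}$ for infinitely many $h$. Take a large such $h$, let $j$ attain the maximum in $\Lambda_h$, and let $N=\binom hj$. Since $|\hat f_j|\le G$, we have $N\ge4$.

We use the Bourgain–Tzafriri restricted invertibility theorem, in the following form from [SS12]. If $H$ vectors $v_s\in\mathbb R^N$ satisfy $\sum_sv_sv_s^\top=I$, then there is a set $S$ of $\lfloor N/4\rfloor$ indices such that
$$\Big\|\sum_{s\in S}y_sv_s\Big\|^2\ge\frac N{4H}\|y\|^2\qquad\text{for all }y\in\mathbb R^S.$$
By the orthogonality of characters, this applies to $v_s=H^{-1/2}(\chi_A(s))_{|A|=j}$.

The function $x\mapsto\sum_{s\in S}M_{x,s}y_s$ has Fourier coefficient $\hat f_j\sum_{s\in S}y_s\chi_A(s)$ at each $A$ of size $j$. By Parseval's identity and $|S|\ge N/8$,
$$\mathbb E_x\Big(\sum_{s\in S}M_{x,s}y_s\Big)^2\ge\frac{\hat f_j^2N}4\|y\|^2=\frac{\Lambda_h^2}{4N}\|y\|^2\ge\frac{\Lambda_h^2}{32|S|}\|y\|^2 .$$
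This proves (a). ∎

**Remark A.2 (the logistic loss).** Here the threshold can be seen directly. We have
$$\psi(t)=-\frac12+\frac12\tanh\frac t2=-\frac12+\int_0^\infty\frac{\sin\omega t}{\sinh\pi\omega}\,d\omega .$$
Expanding $e^{iu\sum_lx_l}=\prod_l(\cos u+ix_l\sin u)$ gives
$$\sum_{j\text{ odd}}(-1)^{\frac{j-1}2}\binom hj\hat f_j=\frac hr\int_0^\infty\frac{U(u)}{\sinh(\pi hu/r)}\,du,$$
where $U(u)=\frac12\big((\cos u+\sin u)^h-(\cos u-\sin u)^h\big)$.

For even $h$, we have $U\ge0$ on $[0,\pi/2]$ and $U(u+\pi/2)=-U(u)$. For large $h$, shifting $u$ by $\pi/2$ at least doubles the denominator. The integral is therefore at least $\int_0^{\pi/2}U(u)e^{-\pi hu/r}\,du$. Since $\ln(\cos u+\sin u)=u+O(u^2)$, this grows exponentially in $h$ when $r>\pi$. So Lemma 2.2 holds for all large even $h$, and the corresponding ranges of $d$ in Section 2.1 cover all large integers.

## B An attacker controlling $\tilde O(\sqrt n)$ points

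**Theorem B.1.** Let $\varphi(t)=(1-t)_+$. Let $q$ be a sufficiently large prime, let $m\ge q^{11}$ be an integer, and set
$$n=q^2m,\qquad d=m+q^2+1,\qquad R=\sqrt m/q^4,\qquad\alpha=q^{1/4}R\sqrt d .$$
There are a family $\{D_w\}$ of $n$-record datasets, a fixed multiset $D^\circ$ of $6n/q$ records, a multiset $B$ of $O(q^5\sqrt n)$ records, and a fixed sequence of deletions from $B$ with the following property. For all but a $4q^4/m$ fraction of $w$, if the curator starts from $D_w\cup D^\circ\cup B$ and all its releases are $\alpha$-accurate, then the attacker recovers all but $O(n/q^{1/4})$ records of $D_w$.

Take $q=\Theta(\log^Cm)$ for a large constant $C$. By (2), accuracy $\alpha/2$ is then achievable without deletions with $\varepsilon=1/\log n$ and $\delta=\beta=n^{-\log n}$. Together with Theorem 3.1, this gives Theorem 1.2.

*Proof.* Let $A=R/(8q)\ge1$, $\mu=1/(32q^2)$, and $K=\lfloor q^3\sqrt m\rfloor$. Then $2\mu m\le AK\le m/(8q^2)$. Write a model as
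$$\theta=\big(2qA\,t_0,\ (2A\,t_s)_{s\in\mathbb F_q^2},\ v\big),\qquad v\in\mathbb R^m .$$
We specify each record $z$ by its margin $\langle\theta,z\rangle$.

| Set | Records | Margin | Copies |
|---|---|---|---|
| $D_w$ | $(s,i)\in\mathbb F_q^2\times[m]$ | $t_0+\mu t_s+w_{s,i}v_i/2$ | $1$ |
| $D^\circ$ | bystander | $t_0$ | $6qm$ |
| $B$ | counterweight | $-2qA\,t_0$ | $\lceil m/A\rceil$ |
| $B$ | switch $(s,+)$ | $-(A-1)t_0+At_s$ | $(2q+4)K$ |
| $B$ | switch $(s,-)$ | $-(A-1)t_0-At_s$ | $(2q+3)K$ |

A record with margin $a_0t_0+a_1t_s+a_2v_i$ has squared norm $(a_0/(2qA))^2+(a_1/(2A))^2+a_2^2$. This is at most $1$ in every row. Also, $|B|=O(q^6\sqrt m)=O(q^5\sqrt n)$.

*The deletions.* Let $N_s^\pm$ be the current number of switches $(s,\pm)$. The attacker goes through the $q^2+q$ lines $\ell$ of $\mathbb F_q^2$. For each line it arranges that $N_s^+-N_s^-=\sigma_sK$, where $\sigma_s=-1$ for $s\in\ell$ and $\sigma_s=+1$ otherwise, and then reads the release.

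Changing $\sigma_s$ takes $2K$ deletions from the larger pile. Each $s$ lies on $q+1$ lines, so this happens at most $q+1$ times per pile. Thus $N_s=\min(N_s^+,N_s^-)$ stays in $[K,4qK]$.

Fix a line $\ell$, and define $g\in\mathbb R^m$ by $g_i=\sum_{s\in\ell}w_{s,i}$.

*Locating the release.* We compare the release $\theta$ with the model $\theta^*$ given by $t_0=1$, $t_s=\sigma_s$, and $v=0$, which has squared norm $R^2/8$.

Let $W=1+(1-1/A)(t_0-1)$, so that $|W-1|\le|t_0-1|$. A switch $(s,\pm)$ has loss $A(W\mp t_s)_+$. Using $(W-t)_++(W+t)_+\ge2W+(t-W)_+$ with $t=\sigma_st_s$, and $N_s\ge K$, the switches of type $s$ have total loss at least
$$2AN_sW+AK\,|t_s-\sigma_sW|.$$
Each counterweight has loss at least $1+2qA\,t_0$. Both bounds are equalities at $\theta^*$.

The terms $2AN_sW$ have total slope in $[0,qm]$ as a function of $t_0$. The bounds for the counterweights have total slope in $[2qm,3qm]$. The bystanders have loss $6qm(1-t_0)_+$. Together, the loss of all these records at $\theta$ exceeds their loss at $\theta^*$ by at least
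$$2qm\,|t_0-1|+2\mu m\sum_s|t_s-\sigma_sW| .$$

A record of $D_w$ has loss $\mu$ at $\theta^*$ if $s\in\ell$, and loss $0$ otherwise. At $\theta$, we use $\varphi(t)\ge1-t$ in the first case and $\varphi(t)\ge0$ in the second. Since $\|g\|\le q\sqrt m$,
$$L_{D_w}(\theta)-L_{D_w}(\theta^*)\ge-(1+\mu)qm\,|t_0-1|-\mu m\sum_s|t_s-\sigma_sW|-\tfrac12qR\sqrt m .$$
Adding the two bounds and using accuracy gives
$$\tfrac12qm\,|t_0-1|+\mu m\sum_s|t_s-\sigma_sW|\le\alpha+\tfrac12qR\sqrt m\le\frac{2m}{q^3}.$$
So $|t_0-1|\le4/q^4$ and $|t_s-\sigma_sW|\le64/q$. For large $q$, this implies $|t_0-1|\le\mu/4$ and $|t_s-\sigma_s|\le1/4$.

Consequently, $t_0+\mu t_s$ is at most $1-\mu/2$ for $s\in\ell$, and at least $1+\mu/2$ for $s\notin\ell$. Moreover, with $t_0$ and the $t_s$ fixed, the last block of the model may range over a ball of radius $b\ge R/2$. The attacker can compute $b$ from the release.

*Reading the query.* Keep $t_0$ and the $t_s$ fixed, and let $\|v'\|\le b$. The loss of record $(s,i)$ is a constant minus $w_{s,i}v'_i/2$ if $s\in\ell$, and is $0$ otherwise, up to a nonnegative error of at most
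$$\tfrac12(|v'_i|-\mu)_+\le\frac{(v'_i)^2}{8\mu}.$$
These errors sum to at most $q^2R^2/(8\mu)=4R\sqrt m$. The total loss is thus a constant minus $\langle g,v'\rangle/2$, up to $4R\sqrt m$.

By accuracy, $u=v/b$ satisfies $\langle g,u\rangle\ge\|g\|-O(q^{1/4}\sqrt m)$. As $\|u\|\le1$,
$$\big\|\,\|g\|u-g\,\big\|^2\le2\|g\|\big(\|g\|-\langle g,u\rangle\big)=O\big(\|g\|\,q^{1/4}\sqrt m\big).$$

For uniform $w$, the quantity $\|g\|^2$ is a sum of $m$ independent terms, each with mean $q$ and variance at most $2q^2$. By Chebyshev's inequality and a union bound, $\big|\|g\|^2-qm\big|\le m$ holds for all lines, except with probability $4q^4/m$. In that case $\big|\|g\|-\sqrt{qm}\big|\le\sqrt m$, and the estimate $\hat g=\sqrt{qm}\,u$ satisfies $\|\hat g-g\|^2=O(q^{3/4}m)$.

*Decoding.* Every point lies on $q+1$ lines, and every two points lie on exactly one. So for all $y\in\mathbb R^{\mathbb F_q^2}$,
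$$\sum_\ell\Big(\sum_{s\in\ell}y_s\Big)^2=q\|y\|^2+\Big(\sum_sy_s\Big)^2\ge q\|y\|^2 .$$
Observation 2.1 now applies with $\lambda=q$ and $E=O(q^2\cdot q^{3/4}m)$. The number of wrong records is $O(q^{7/4}m)=O(n/q^{1/4})$. ∎
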